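# The Exact Price of Gaussian Posteriors in PAC-Bayesian Norm-based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayesian margin bound perturbs the weights at random while keeping the perturbation in a safe set, typically the unit ball of a seminorm. Yi, Jin, Huang and Jin recently proposed to choose this perturbation by minimizing the KL divergence over anisotropic Gaussians. We ask how far the best Gaussian can be from the best perturbation of any shape, if the safe set may be enlarged by a fixed factor $\lambda$. For every $\lambda>1$, a perturbation at divergence $k$ from the prior can be replaced by a Gaussian one at divergence $k^{\lambda^2/(\lambda^2-1)+o(1)}$, whatever the number of parameters. The exponent is exact, and the spectral norm of one circulant layer attains it. No dimension-free bound holds at $\lambda=1$, or when the safe set is described through a sensitivity matrix. The main step is a small ball inequality with a sharp exponent. It also shows that every norm on $\mathbb R^N$ has a position in which a standard Gaussian vector $z$ satisfies $\mathbb P(\|z\|\le\theta\,\mathbb E\|z\|)\le\exp(-N^{1-\theta^2-o(1)})$ for each $\theta\in(0,1)$, which is the exact exponent of the $\ell_\infty$ norm.

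## I. Introduction

PAC-Bayesian theory bounds the risk of a randomized predictor through the KL divergence between its distribution, the posterior, and a prior fixed in advance. To certify a deterministic network, one perturbs its weights so little that the margins survive with probability one half [2], [3]. Every such perturbation gives a valid bound, so choosing one is an optimization problem.

The perturbation is almost always taken to be Gaussian. A Gaussian has no hard boundary, however, and it may fit a safe set with many faces much worse than a truncated distribution does. This paper determines how much worse.

### A. Related Works

The spectrally-normalized bound of [3] uses isotropic Gaussians, and anisotropic ones were optimized in [4], [5]. Yi, Jin, Huang and Jin [1] cast the derivation of norm-based bounds as KL minimization over Gaussian covariances. They enforce the perturbation condition through a sensitivity matrix $A$, for which $\|Au\|_2$ dominates the change of the output.

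The comparison we need belongs to the theory of Gaussian small ball probabilities. Li and Linde [6] related these to finite-rank approximation, and Mourtada [7] characterized them up to universal constants. Bizeul and Klartag [8] compared norms of Gaussian and log-concave vectors, and Bizeul [9] obtained the optimal factor $C\sqrt{\ln N}$. Applied to a truncated prior, this gives a Gaussian perturbation at a dilation that grows with the dimension. Paouris and Pathak [10] proved optimal mean width estimates in Bobkov's position [11]. All these results allow at least an unspecified constant in the radius.

The closest work is by Paouris, Tikhomirov and Valettas [12]. They show that every norm on $\mathbb R^N$ has a position with
$$\mathbb P(\|z\|\le\theta\,\mathbb E\|z\|)\le 2\exp(-N^{1/4-C\theta^2})\quad\text{for }\theta\le 1/2,$$
and they obtain the exponent $c(1-\theta)$ for $\theta>1/2$. For 1-unconditional norms they improve $1/4-C\theta^2$ to $1-C\theta^2$.

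Our proof borrows three ideas. Smoothing the norm by Gaussian noise comes from [12]. Revealing a vector through an adaptively controlled noisy observation, while following a spectral potential, comes from stochastic localization [13], [14]. The use of Lieb's convexity theorem for matrix entropies along a diffusion follows [15].

### B. Motivation and Contributions

**Motivation.** The program in [1] makes three restrictions: the posterior is Gaussian, its covariance is block-diagonal, and the safe set is replaced by an ellipsoid. We want to know what each restriction costs against an unrestricted posterior. The cost turns out to be a power whose exponent depends on the slack in the margin, so estimates that lose a constant in the radius cannot identify it.

**Contributions.**

1. **The exact exponent.** At dilation $\lambda>1$, Gaussianity turns a divergence $k$ into $k^{\lambda^2/(\lambda^2-1)+o(1)}$ in the worst case (Theorem 1). In particular, any positive slack gives a polynomial, dimension-free cost.
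2. **A sharp small ball inequality.** We prove the exponent $1-\theta^2$ for all balanced seminorms and all $\theta\in(0,1)$ (Theorem 2). Up to the $o(1)$ term, this replaces the three exponents of [12] by the optimal one.
3. **The other two restrictions.** The posterior can be chosen to inherit every symmetry of the safe set, with the same bound (Theorem 3). The passage to a sensitivity matrix has no dimension-free bound (Theorem 4).

Section II sets up the problem. Section III states the main results, Section IV treats specific structures, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries

**Notation.** Throughout, $z\sim\mathcal N(0,I)$ in $\mathbb R^N$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\preceq$ is the semidefinite order. A network $f_w$ has weights $w\in\mathbb R^N$, arranged in layers $W_1,\dots,W_d$, and inputs $\|x\|_2\le B$. A perturbation $u$ has corresponding blocks $U_1,\dots,U_d$. The prior is $P=\mathcal N(0,\sigma^2I)$.

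### A. Norm-based Bounds

**Perturbation condition.** By [3, Lemma 1], the following holds with probability at least $1-\delta$ over $m$ samples. Whenever
$$\mathbb P_u\Big(\max_x\|f_{w+u}(x)-f_w(x)\|_\infty<\gamma/4\Big)\ge\tfrac12, \tag{1}$$
the risk $L_0$ and the empirical margin loss $\hat L_\gamma$ satisfy
$$L_0(f_w)\le\hat L_\gamma(f_w)+4\sqrt{\frac{D_{\rm KL}(w+u\|P)+\ln(6m/\delta)}{m-1}}. \tag{2}$$

**Certificates.** A seminorm $p$ is a *certificate* if $p(u)\le1$ implies the event in (1). For ReLU networks, [3, Lemma 2] gives the certificate
$$p(u)=\max\Big\{d\max_l\frac{\|U_l\|_2}{\|W_l\|_2},\ \frac{5eB}{\gamma}\prod_l\|W_l\|_2\sum_l\frac{\|U_l\|_2}{\|W_l\|_2}\Big\}. \tag{3}$$
A sensitivity matrix gives the certificate $5\|Au\|_2/\gamma$. For a model that is linear in its weights, the maximum in (1) is itself a seminorm.

**Shape cost.** Call $u$ *$\lambda$-admissible* if $\mathbb Eu=0$ and $\mathbb P(p(u)\le\lambda)\ge1/2$. For centered $u$,
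$$D_{\rm KL}(w+u\|P)=\frac{\|w\|_2^2}{2\sigma^2}+D_{\rm KL}(u\|P).$$
We call the last term the *shape cost*. For $u\sim\mathcal N(0,\sigma^2R)$ it equals $\frac12(\operatorname{Tr}R-N-\ln\det R)$, which is at most $-\frac12\ln\det R$ when $R\preceq I$.

**The price.** For given $N$, $\sigma$ and $p$, take the infimum of the shape cost over $\lambda$-admissible Gaussians. Let $\Psi_\lambda(k)$ be the supremum of this infimum over all $N,\sigma,p$ for which some 1-admissible perturbation has shape cost at most $k$.

### B. Proof Techniques

We use Itô calculus and five standard facts.

**(F1) Anderson's inequality [16].** If $0\preceq R\preceq R'$, then $p(R^{1/2}z)$ is stochastically dominated by $p(R'^{1/2}z)$ for every seminorm $p$.

**(F2) Median and mean [17].** Every seminorm satisfies $\mathbb P(p(z)\le\mathbb Ep(z))\ge1/2$.

**(F3) Transportation [18].** If $\mathbb P(z\in E)\ge e^{-k}$, then $\mathbb E\operatorname{dist}(z,E)^2\le2k$. This is the inequality $W_2^2\le2D_{\rm KL}$ for the Gaussian conditioned on $E$.

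**(F4) Spectral functions [19].** If $\varphi$ is $C^2$, then so is $M\mapsto\operatorname{Tr}\varphi(M)$ on symmetric matrices. At $M=\operatorname{diag}(\mu_i)$, its second derivative in direction $X$ is
$$\sum_{i,j}\frac{\varphi'(\mu_i)-\varphi'(\mu_j)}{\mu_i-\mu_j}X_{ij}^2 .$$
Difference quotients at equal points are read as derivatives.

**(F5) Lieb's theorem [20].** Let $\mathcal B(M,X)$ be this second derivative for $\varphi(\mu)=\mu\ln\mu$. Then $\mathcal B$ is jointly convex in $M\succ0$ and $X$.

## III. The Price of Gaussian Posteriors

### A. The Exact Exponent

**Theorem 1.** *For every $\lambda>1$, the price $\Psi_\lambda(k)$ is finite for all $k$, and*
$$\lim_{k\to\infty}\frac{\ln\Psi_\lambda(k)}{\ln k}=\frac{\lambda^2}{\lambda^2-1}.$$
*The exponent is attained by multiples of $\|u\|_\infty$, and also by multiples of the spectral norm $\|\operatorname{circ}(u)\|_2$ of a circulant layer. In contrast, $\Psi_1(k)=\infty$ for every $k\ge1$.*

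*Proof.* See Appendix VI-A.

**Remark 1.** The dilation can be absorbed into the prior. Suppose a 1-admissible perturbation enters (2) with divergence $\|w\|_2^2/(2\sigma^2)+k$. Divide the Gaussian perturbation of Theorem 1, and also $\sigma$, by $\lambda$. The resulting posterior satisfies (1) at the original margin, with divergence at most
$$\lambda^2\,\frac{\|w\|_2^2}{2\sigma^2}+k^{\lambda^2/(\lambda^2-1)+o(1)}.$$
For example, if the weight term is doubled, then the worst-case shape cost is $k^{2+o(1)}$.

### B. The General Framework

*1) Balanced seminorms.* For a nonzero seminorm $q$, put
$$\bar H(q)=\mathbb E[\nabla q(z)z^T]=\mathbb E[q(z)(zz^T-I)].$$
This is the Gaussian average of the Hessian of $q$. It is positive semidefinite, with trace $\mathbb Eq(z)$. For every orthogonal projection $\Pi$,
$$\frac{d}{dt}\,\mathbb Eq((I-t\Pi)z)\Big|_{t=0}=-\operatorname{Tr}(\Pi\bar H(q)). \tag{4}$$
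We say that $q$ is *$D$-balanced* if $\bar H(q)\preceq D^{-1}\mathbb Eq(z)\,I$. By (4), this means that no direction accounts for more than a fraction $1/D$ of the mean.

**Theorem 2.** *Let $0<\varepsilon<1/8$, $0<\theta\le\sqrt{1-8\varepsilon}$ and $\ln D\ge\varepsilon^{-12/\varepsilon}$. Every $D$-balanced seminorm $q$, in any dimension, satisfies*
$$\mathbb P\big(q(z)\le\theta\,\mathbb Eq(z)\big)\le\exp\big(-D^{1-\theta^2-8\varepsilon}\big).$$

*Proof.* See Appendix VI-B.

**Remark 2.** The proof reveals $z$ gradually and follows the conditional mean of the Hessian. We want almost all of its trace to lie in eigenvalues below roughly $D^{-(1-t)}$ at time $t$. A matrix entropy inequality controls only the average of the logarithms of the eigenvalues. It leaves open that part of the trace jumps directly to much larger eigenvalues. To prevent this, we observe only directions whose eigenvalue is still small. The symmetry of the third derivative then makes such jumps negligible.

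*2) Posterior design.* We shrink the covariance until the mean of the certificate falls to $\lambda$ or the certificate becomes balanced. Theorem 2 shows that the first outcome must occur.

**Theorem 3.** *Let $k\ge1$, $\lambda>1$ and $0<8\varepsilon<1-\lambda^{-2}$, and put*
$$D=\exp(\varepsilon^{-12/\varepsilon})\vee(2k)^{1/(1-\lambda^{-2}-8\varepsilon)}.$$
*If a seminorm $p$ satisfies $\mathbb P(p(z)\le1)\ge e^{-k}$, then there is $0\prec R\preceq I$ with*
$$\mathbb Ep(R^{1/2}z)\le\lambda,\qquad-\tfrac12\ln\det R\le2k+D\ln(3\sqrt k).$$
*If $p$ is invariant under a group $\mathcal G$ of orthogonal matrices, then $R$ can be chosen to commute with $\mathcal G$.*

*Proof.* See Appendix VI-C.

## IV. Specific Structures

### A. Block-diagonal, Circulant and Low-Rank Posteriors

Suppose that the certificate is unchanged when the perturbation of any one layer changes sign, as (3) is. Theorem 3 then gives a block-diagonal $R$. If the certificate is also invariant under cyclic shifts of each filter, the blocks are circulant. For such certificates, these structural choices of [1] leave the exponent unchanged.

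The anisotropy can also be confined to a subspace whose dimension does not depend on $N$.

**Corollary 1.** *Fix $\lambda>1$. If $\mathbb P(p(z)\le1)\ge e^{-k}$, then $\mathbb Ep(\Pi z)\le\lambda$ for some orthogonal projection $\Pi$ of corank at most $k^{\lambda^2/(\lambda^2-1)+o(1)}$. The $o(1)$ term is uniform in $N$ and $p$.*

*Proof.* Apply Theorem 3 with $\lambda'\in(1,\lambda)$. Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalue at least $(\lambda'/\lambda)^2$. Then $\Pi\preceq(\lambda/\lambda')^2R$, so (F1) gives $\mathbb Ep(\Pi z)\le\lambda$. The corank is at most $-\frac12\ln\det R/\ln(\lambda/\lambda')$. Let $k\to\infty$, and then $\varepsilon\to0$ and $\lambda'\to\lambda$. ∎

### B. Sensitivity Matrices

**Theorem 4.** *Let $\sigma=1$ and $p(u)=\|u\|_\infty/\sqrt{2\ln(2N)}$. The prior itself is 1-admissible, at shape cost zero. Suppose that $p(v)\le\|Av\|_2$ for all $v$, and that $u\sim\mathcal N(0,R)$ satisfies $\mathbb P(\|Au\|_2\le\lambda)\ge1/2$. Then the shape cost of $u$ is at least*
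$$\frac N2\ln\frac{N}{55\lambda^2\ln(2N)}.$$

*Proof.* See Appendix VI-D.

**Remark 3.** Theorem 4 is elementary, and we include it to locate the loss. At a given prior, an ellipsoid can bring back the parameter count even when the Gaussian restriction costs nothing.

### C. General Norms

**Corollary 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^N$, and let $S$ minimize $\mathbb E\|Sz\|$ subject to $\det S=1$. For each $\theta\in(0,1)$ and all $N\ge N_0(\theta)$,*
$$\mathbb P\big(\|Sz\|\le\theta\,\mathbb E\|Sz\|\big)\le\exp\Big(-N^{\,1-\theta^2-96\frac{\ln\ln\ln N}{\ln\ln N}}\Big).$$

*Proof.* The minimum exists because $\mathbb E\|Sz\|$ is a norm of $S$. Put $q=\|S\cdot\|$. Differentiating along $Se^{tX}$ with $\operatorname{Tr}X=0$ shows that $\bar H(q)$ is a multiple of $I$. Hence $q$ is $N$-balanced. Apply Theorem 2 with $\varepsilon=12\ln\ln\ln N/\ln\ln N$. ∎

**Remark 4.** The $\ell_\infty$ norm is $N$-balanced by symmetry. Its mean is $(1+o(1))\sqrt{2\ln N}$, so independence gives the small ball probability $\exp(-N^{1-\theta^2+o(1)})$. The exponent of Theorem 2 is therefore optimal at every $\theta$.

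## V. Conclusion

For seminorm certificates and centered perturbations, the worst-case cost of a Gaussian posterior at dilation $\lambda>1$ is $k^{\lambda^2/(\lambda^2-1)+o(1)}$. The bound is independent of the network size and respects the symmetries of the certificate. It is an asymptotic statement: the threshold on $D$ in Theorem 2 is very large, and we do not determine the lower-order terms. The results also do not cover the exact safe set of a deep ReLU network, which need not be convex.

## VI. Appendix

Theorem 1 is deduced from Theorem 3, which is deduced from Theorem 2.

### A. Proof of Theorem 1

Rescaling $p$, we may take $\sigma=1$.

*1) Upper bound.* Let $u$ be 1-admissible with shape cost at most $k$. The data processing inequality for the event $\{p\le1\}$ gives
$$k\ge-\tfrac12\ln\mathbb P(p(z)\le1)-\ln2 .$$
So Theorem 3 applies with $2k+2$ in place of $k$. By (F2), $\mathcal N(0,R)$ is $\lambda$-admissible. Thus $\Psi_\lambda(k)$ is finite, and
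$$\limsup_{k\to\infty}\frac{\ln\Psi_\lambda(k)}{\ln k}\le\frac1{1-\lambda^{-2}-8\varepsilon}.$$
Now let $\varepsilon\to0$.

*2) Gaussians in a cube.* Let $u\sim\mathcal N(0,R)$. We may assume $R\succ0$, since otherwise the shape cost is infinite. Let $s_i^2$ be the variance of $u_i$ given $u_1,\dots,u_{i-1}$. Then $\prod_is_i^2=\det R$ and $s_i^2\le R_{ii}$.

Fix $\tau\in(0,1)$, and let $J$ be the number of $i$ with $s_i<\tau$. Since $\frac12(s^2-1)-\ln s\ge(1-s)_+^2$,
$$D_{\rm KL}(u\|P)\ge(1-\tau)^2J. \tag{5}$$
An interval of given length has the largest Gaussian mass when it is centered at the mean. Conditioning on one coordinate at a time therefore gives
$$\mathbb P(\|u\|_\infty\le v)\le\prod_i\mathbb P(s_i|z_1|\le v)\le\exp\big(-(N-J)\,\mathbb P(|z_1|>v/\tau)\big). \tag{6}$$

*3) Lower bound for $\lambda>1$.* Fix $0<\rho<\tau<1$. Put $a=(\rho/\lambda)\sqrt{2\ln N}$ and $p=\|\cdot\|_\infty/a$. The prior conditioned on $\{p\le1\}$ is 1-admissible. Since $\mathbb P(|z_1|>a)\le e^{-a^2/2}$, its shape cost is at most $2N^{1-\rho^2/\lambda^2}$ for large $N$.

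We have $\mathbb P(|z_1|>\lambda a/\tau)=N^{-\rho^2/\tau^2+o(1)}$. By (6), a $\lambda$-admissible Gaussian has $J\ge N/2$ for large $N$. By (5), its cost is at least $(1-\tau)^2N/2$. Given $k$, take the largest odd $N$ with $2N^{1-\rho^2/\lambda^2}\le k$. This yields
$$\liminf_{k\to\infty}\frac{\ln\Psi_\lambda(k)}{\ln k}\ge\frac1{1-\rho^2/\lambda^2}.$$
Now let $\rho\to1$.

For a circulant layer, take $p(u)=\sqrt{2/N}\,\|\operatorname{circ}(u)\|_2/a$. Let $v=(v_0,v_1,v_1',\dots)$ be the coordinates of $u$ in the orthonormal real Fourier basis. Then
$$a\,p(u)=\sqrt2|v_0|\vee\max_j(v_j^2+v_j'^2)^{1/2}\ge\|v\|_\infty .$$
For large $N$, the conditioned prior costs at most $1+Ne^{-a^2/2}\le2N^{1-\rho^2/\lambda^2}$. The same argument applies in these coordinates.

*4) The case $\lambda=1$.* Take $p=\|\cdot\|_\infty/a$ with $\mathbb P(\|z\|_\infty\le a)=1/e$, so that the conditioned prior costs exactly 1. Then $a\sim\sqrt{2\ln N}$ and $N\,\mathbb P(|z_1|>a)\to1$.

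Put $\tau=1-N^{-1/4}$. Since $a^2(1-\tau)\to0$, we also have $N\,\mathbb P(|z_1|>a/\tau)\to1$. By (6), a 1-admissible Gaussian has $J\ge(1-\ln2-o(1))N$. By (5), its cost is at least $(1-\ln2-o(1))\sqrt N$, which is unbounded. ∎

### B. Proof of Theorem 2

Restricting to the orthogonal complement of its kernel, we may assume that $q$ is a norm. Normalize $\mathbb Eq(z)=1$. We construct a random vector in the dual unit ball that has small Euclidean norm and is well correlated with a standard Gaussian.

*1) Parameters.* Put
$$\ell=\ln D,\quad\kappa=\varepsilon^6,\quad\omega=2\ln\ell+2,\quad Y=\omega(\kappa^{-1/\varepsilon}-1),\quad t_*=(\theta+2\varepsilon)^2 .$$
For $0\le t\le t_*$, put
$$s_t=1-\varepsilon-t,\qquad a_t=\ell s_t^{1+3\varepsilon}-Y .$$

Since $\theta\le1-4\varepsilon$, we have $s_t\ge1-\theta^2-5\varepsilon\ge3\varepsilon$. For $s\in(0,1]$, we have $s-s^{1+3\varepsilon}\le3\varepsilon s\ln(1/s)\le2\varepsilon$. The hypothesis on $D$ gives $\kappa^{-1/\varepsilon}\le\sqrt\ell$ and $\ell\ge\varepsilon^{-96}\ge8^{96}$. Hence $5\le\omega\le\ell^{1/4}$, $\kappa\ell\ge1$ and $Y+\omega\le\ell^{3/4}\le\varepsilon\ell$. It follows that
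$$a_t\ge a_{t_*}\ge(1-\theta^2-8\varepsilon)\ell+\omega\ge\omega,\qquad a_t+Y\le\ell. \tag{7}$$

*2) The smoothed Hessian.* For $x\in\mathbb R^N$ and $C\succ0$, define
$$F(x,C)=\mathbb Eq(x+C^{1/2}z),\qquad H(x,C)=\sqrt\varepsilon\,\nabla_x^2F(x,C).$$
A norm is convex and is not affine on any line, so $H\succ0$. Since $q$ is Lipschitz, each $x$-derivative of $F$ of positive order is bounded uniformly over $C\succeq\varepsilon I$. Every subgradient $\xi$ of $q$ satisfies $\langle\xi,y\rangle\le q(y)$ for all $y$, and so does $\nabla_xF$.

Gaussian integration by parts gives
$$\operatorname{Tr}\nabla_x^2F(x,vI)=v^{-1/2}\,\mathbb E\langle z,\nabla q(x+\sqrt v z)\rangle\le v^{-1/2}.$$
If $C\succeq vI$, then $F(\cdot,C)$ is an average of translates of $F(\cdot,vI)$. Therefore
$$\operatorname{Tr}H(x,C)\le\sqrt{\varepsilon/v}\quad\text{whenever }C\succeq vI. \tag{8}$$

Fix $x$ and $C\succeq(s+\varepsilon)I$ with $s>0$. Work in an orthonormal eigenbasis of $H=H(x,C)$, with eigenvalues $\mu_i$, and write
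$$\nu_i=\ln\frac1{\mu_i}>0,\qquad b_{ij}=\frac{\ln\mu_i-\ln\mu_j}{\mu_i-\mu_j},\qquad T_{ijr}=\partial_rH_{ij}.$$
The tensor $T$ is symmetric in all three indices.

**Lemma 1.** *For every nonincreasing $\chi:(0,\infty)\to[0,\infty)$,*
$$\frac12\sum_{i,j,r}\chi(\nu_i\vee\nu_j)\,b_{ij}T_{ijr}^2\le\frac1s\sum_i\mu_i\nu_i\,\chi(\nu_i).$$

*Proof.* Fix a set $\mathcal I$ of indices. Let $\Omega(\cdot)$ be the $\mathcal I\times\mathcal I$ block of $H(\cdot,C-sI)$ in the chosen basis. By (8), $0\prec\Omega\preceq I$. Let $\mathsf P_v$ denote convolution with $\mathcal N(0,vI)$. Then $\mathsf P_s\Omega$ is the same block of $H(\cdot,C)$.

For $\eta>0$, put $\Omega_v=\mathsf P_{s-v}\Omega+\eta I$. The heat equation, followed by (F5) and Jensen's inequality, gives
$$\frac d{dv}\mathsf P_v\operatorname{Tr}(\Omega_v\ln\Omega_v)=\frac12\sum_r\mathsf P_v\,\mathcal B(\Omega_v,\partial_r\Omega_v)\ge\frac12\sum_r\mathcal B(\Omega_0,\partial_r\Omega_0).$$
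Integrate over $[0,s]$, evaluate at $x$, and let $\eta\to0$. Since $\operatorname{Tr}(\Omega\ln\Omega)\le0$, we obtain
$$\frac s2\sum_{i,j\in\mathcal I}\sum_r b_{ij}T_{ijr}^2\le\sum_{i\in\mathcal I}\mu_i\nu_i .$$
Apply this to $\mathcal I=\{i:\chi(\nu_i)>c\}$ and integrate over $c>0$. ∎

*3) Adaptive observation.* Let $Z_t$ be a standard Brownian motion in $\mathbb R^N$, and let $\zeta(v)=\min\{1,(2-v)_+\}$. Starting from $X_0=0$ and $C_0=I$, solve
$$dX_t=\Gamma_t\,dZ_t,\qquad dC_t=-\Gamma_t^2\,dt,$$
where
$$H_t=H(X_t,C_t),\qquad\Gamma_t=\zeta(e^{a_t}H_t).$$
The coefficients are bounded and locally Lipschitz, and $C_t\succeq(1-t)I=(s_t+\varepsilon)I$. So the solution exists on $[0,t_*]$, and Lemma 1 applies with $s=s_t$.

The derivative of $F$ with respect to $C$ is $\frac12\nabla_x^2F$. Hence the drift in Itô's formula vanishes for every $x$-derivative of $F$. With $\xi_t=\nabla_xF(X_t,C_t)$, this gives
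$$d\xi_t=\varepsilon^{-1/2}H_t\Gamma_t\,dZ_t,\qquad dH_t=\sum_r\partial_rH\,(\Gamma_t\,dZ_t)_r. \tag{9}$$
Since $q$ is even, $\xi_0=0$. Also $H_0=\sqrt\varepsilon\,\bar H(q)\preceq e^{-\ell}I$, and $\mathbb E\operatorname{Tr}H_t=\sqrt\varepsilon$ for all $t$.

In an eigenbasis of $H_t$, the matrix $\Gamma_t$ is diagonal with entries $\zeta_r\in[0,1]$. They equal 1 when $\mu_r\le e^{-a_t}$, and 0 when $\mu_r\ge2e^{-a_t}$. We must show that little of the trace goes unobserved, that is, that
$$M_t=\sum_{i:\ \mu_i>e^{-a_t}}\mu_i$$
is small on average.

*4) The potential.* Define
$$g(y)=\big((1+y_+/\omega)^{-\varepsilon}-\kappa\big)_+,\qquad\varphi_t(\mu)=\int_{\mathbb R}g(y)\,(\mu-e^{-a_t-y})_+\,dy .$$
The function $g$ is continuous and nonincreasing. It equals $1-\kappa\ge1/2$ for $y\le0$ and vanishes for $y\ge Y$.

Writing $\mu=e^{-a_t-y}$, we have
$$\varphi_t'(\mu)=\int_y^\infty g,\qquad\varphi_t''(\mu)=\frac{g(y)}\mu,\qquad\partial_t\varphi_t(\mu)=\dot a_t\,\mu\int_0^\infty g(y+v)e^{-v}\,dv .$$
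The potential $V_t=\operatorname{Tr}\varphi_t(H_t)$ is nonnegative. Moreover $V_0=0$, because $H_0\preceq e^{-\ell}I$ and $a_0+Y\le\ell$.

Fix $t$, and drop it from $a_t$ and $s_t$. Put $y_i=\nu_i-a$ and $G=\sum_i\mu_ig(y_i)$. Let $\bar g_{ij}$ be the average of $g$ between $y_i$ and $y_j$. By (9) and (F4), the drift of $V_t$ is $\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_i\partial_t\varphi_t(\mu_i),\qquad\Delta_2=\frac12\sum_{i,j,r}\zeta_r^2\,\bar g_{ij}\,b_{ij}T_{ijr}^2 .$$

For $v\ge0$ we have $g(y+v)\ge g(y)-(\varepsilon v/\omega)(g(y)+\kappa)$. Also $\dot a=-(1+3\varepsilon)(a+Y)/s$. Using $\omega\ge5$ and (7), we get
$$\Delta_1\le-\Big(1+\frac{5\varepsilon}2\Big)\frac{a+Y}s\,G+\frac{\kappa\ell}s\operatorname{Tr}H_t. \tag{10}$$

*5) The second-order term.* We claim that if $y_i\le y_j$ and $\zeta_r\ne0$, then
$$\bar g_{ij}b_{ij}\le\Big((1+2\varepsilon)g(y_j)+\frac{\kappa\ell}{\nu_j}\Big)b_{ij}+\frac{b_{jr}}{\nu_j\vee\nu_r}. \tag{11}$$

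*Case 1: $y_j\le0$.* Here $\bar g_{ij}=g(y_j)$.

*Case 2: $y_j>0$ and $y_i\ge-\omega$.* By monotonicity, $\bar g_{ij}$ is at most the average of $g$ over $[-\omega,y_j]$. On $(-\omega,Y]$ we have $g(y)\le(1+y/\omega)^{-\varepsilon}-\kappa$. If $y_j\le Y$, integration bounds this average by
$$\frac{g(y_j)+\kappa}{1-\varepsilon}-\kappa\le(1+2\varepsilon)g(y_j)+\kappa,$$
and (11) follows because $\nu_j\le a+Y\le\ell$. If $y_j>Y$, the same bound at $Y$ gives $\int_{-\omega}^{y_j}g\le\kappa(Y+\omega)$. Since $a\ge\omega$,
$$\bar g_{ij}\le\kappa\frac{Y+\omega}{y_j+\omega}\le\kappa\frac{Y+a}{y_j+a}\le\frac{\kappa\ell}{\nu_j}.$$

*Case 3: $y_j>0$ and $y_i<-\omega$.* This is the case that needs the restriction on the observed directions. We have $\int_{y_i}^{y_j}g\le Y+a\le\ell$ and $\mu_i-\mu_j\ge e^{-a}(e^\omega-1)$. Since $e^\omega=e^2\ell^2$,
$$\bar g_{ij}b_{ij}=\frac{\int_{y_i}^{y_j}g}{\mu_i-\mu_j}\le\frac{\ell e^a}{e^2\ell^2-1}\le\frac{e^{a-1}}\ell .$$
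Put $\nu=\min(\nu_j,\nu_r)$ and $v=|\nu_j-\nu_r|$. Since $y_j>0$ and $\zeta_r\ne0$, we have $\nu\ge a-1$. Moreover,
$$b_{jr}=\frac{e^\nu v}{1-e^{-v}}\ge e^\nu(1\vee v),\qquad\nu_j\vee\nu_r=\nu+v\le(\nu+1)(1\vee v).$$
Therefore
$$\frac{b_{jr}}{\nu_j\vee\nu_r}\ge\frac{e^\nu}{\nu+1}\ge\frac{e^{a-1}}a\ge\frac{e^{a-1}}\ell .$$
This proves (11).

Multiply (11) by $T_{ijr}^2$ and sum, counting both orders of $(i,j)$. In the last term, use $T_{ijr}=T_{jri}$ and rename the indices. This gives
$$\Delta_2\le\frac12\sum_{i,j,r}\chi(\nu_i\vee\nu_j)\,b_{ij}T_{ijr}^2,\qquad\chi(\nu)=(1+2\varepsilon)g(\nu-a)+\frac{\kappa\ell+2}\nu .$$
Apply Lemma 1, noting that $\nu_i\le a+Y$ whenever $g(y_i)\ne0$:
$$\Delta_2\le(1+2\varepsilon)\frac{a+Y}s\,G+\frac{\kappa\ell+2}s\operatorname{Tr}H_t. \tag{12}$$

*6) The unobserved trace.* We have $G\ge M_t/2$ and $(a+Y)/s=\ell s^{3\varepsilon}\ge\ell\varepsilon^{3\varepsilon}\ge\ell/4$. Adding (10) and (12), and using $\kappa\ell\ge1$ and $s\ge\varepsilon$, we obtain
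$$\Delta_1+\Delta_2\le-\frac{\varepsilon\ell}{16}M_t+\frac{4\kappa\ell}\varepsilon\operatorname{Tr}H_t .$$
The martingale part of $V_t$ has a bounded integrand. Since $V_0=0\le V_{t_*}$, taking expectations yields
$$\int_0^{t_*}\mathbb EM_t\,dt\le\frac{64\kappa}{\varepsilon^2}\sqrt\varepsilon\le\varepsilon^2\sqrt\varepsilon. \tag{13}$$

*7) The small ball estimate.* Put $\xi=\xi_{t_*}$ and $\tilde z=Z_{t_*}/\sqrt{t_*}$, which is a standard Gaussian vector. We have $\operatorname{Tr}(H_t\Gamma_t)\ge\operatorname{Tr}H_t-M_t$. By (9), (13) and the Itô isometry,
$$\mathbb E\langle\tilde z,\xi\rangle=\frac1{\sqrt{\varepsilon t_*}}\int_0^{t_*}\mathbb E\operatorname{Tr}(H_t\Gamma_t)\,dt\ge\frac{t_*-\varepsilon^2}{\sqrt{t_*}}\ge\theta+\varepsilon .$$
Only eigenvalues below $2e^{-a_t}$ are observed, so
$$\mathbb E\|\xi\|_2^2=\frac1\varepsilon\int_0^{t_*}\mathbb E\sum_r\mu_r^2\zeta_r^2\,dt\le\frac{2e^{-a_{t_*}}}{\sqrt\varepsilon}.$$

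Let $E=\{q\le\theta\}$ and $k=-\ln\mathbb P(z\in E)$. Since $\langle y,\xi\rangle\le\theta$ for all $y\in E$,
$$\langle\tilde z,\xi\rangle\le\theta+\operatorname{dist}(\tilde z,E)\,\|\xi\|_2 .$$
By (F3) and the Cauchy–Schwarz inequality, $\varepsilon^2\le2k\,\mathbb E\|\xi\|_2^2$. Hence
$$k\ge\tfrac14\varepsilon^{5/2}e^{a_{t_*}}\ge D^{1-\theta^2-8\varepsilon},$$
where the last step uses (7) and $e^\omega=e^2\ell^2\ge4\varepsilon^{-5/2}$. ∎

### C. Proof of Theorem 3

Let $\mathcal C$ be the set of matrices $S$ that commute with $\mathcal G$ and satisfy $\|S\|_2\le1$ and $\det S>0$. Take $\mathcal G=\{I\}$ if no symmetry is given. The set $\mathcal C$ is closed under products. By (F1),
$$\mathbb P(p(Sz)\le1)\ge e^{-k}\quad\text{for all }S\in\mathcal C. \tag{14}$$

*1) A preliminary contraction.* This step is a penalized version of Bobkov's position [11]. Let $S_1$ maximize
$$\ln\mathbb P(p(Sz)\le1)+\tfrac12\ln\det S$$
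over $\mathcal C$. A maximizer exists because the objective is continuous and tends to $-\infty$ as $\det S\to0$. Comparison with $S=I$ gives $-\ln\det S_1\le2k$.

Put $p_1=p(S_1\cdot)$ and $\Sigma=\mathbb E[zz^T\mid p_1(z)\le1]$. Let $\Pi$ project onto the eigenspace of $\Sigma$ for an eigenvalue $\mu$, and let $n$ be its rank. Both $\Sigma$ and $\Pi$ commute with $\mathcal G$, so $S_1(I+t\Pi)^{-1/2}\in\mathcal C$ for $t\ge0$. Along this curve, the probability in the objective equals
$$(1+t)^{n/2}\,\mathbb E\big[e^{-t\|\Pi z\|_2^2/2}\,\mathbf 1\{p_1(z)\le1\}\big].$$
So the objective has derivative $n(\frac12-\frac\mu2-\frac14)$ at $t=0$. Maximality gives $\mu\ge1/2$.

The symmetric convex set $\{p_1\le1\}$ therefore has support function at least $1/\sqrt2$ in every unit direction. Equivalently, $p_1\le\sqrt2\|\cdot\|_2$. By (14) and (F3),
$$\mathbb Ep_1(z)\le1+2\sqrt k\le3\sqrt k .$$

*2) Balancing.* Let $S_2$ minimize
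$$\ln\big(\lambda\vee\mathbb Ep_1(Sz)\big)-D^{-1}\ln\det S$$
over $\mathcal C$. A minimizer exists as before, and comparison with $S=I$ gives $-\ln\det S_2\le D\ln(3\sqrt k)$.

Put $q=p_1(S_2\cdot)$, and suppose that $\mathbb Eq(z)>\lambda$. Let $\Pi$ project onto the top eigenspace of $\bar H(q)$, with eigenvalue $\mu$. Again $\Pi$ commutes with $\mathcal G$, so $S_2(I-t\Pi)\in\mathcal C$ for $0\le t<1$. By (4), minimality gives $-\mu/\mathbb Eq(z)+1/D\ge0$. Thus $q$ is $D$-balanced. Theorem 2 with $\theta=1/\lambda$ now gives
$$\mathbb P(q(z)\le1)\le\exp\big(-D^{1-\lambda^{-2}-8\varepsilon}\big)\le e^{-2k},$$
which contradicts (14).

Hence $\mathbb Eq(z)\le\lambda$, and $R=S_1S_2(S_1S_2)^T$ has all the required properties. ∎

### D. Proof of Theorem 4

Put $a^2=2\ln(2N)$. The prior is 1-admissible because $\mathbb P(\|z\|_\infty>a)\le Ne^{-a^2/2}=1/2$.

Let $M=A^TA$. Since $v_i^2\le a^2v^TMv$ for all $v$, the matrix $M$ is invertible and $(M^{-1})_{ii}\le a^2$. Hadamard's inequality gives $\det M\ge a^{-2N}$. By Markov's inequality,
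$$\frac12\le e^{1/2}\,\mathbb Ee^{-\|Au\|_2^2/(2\lambda^2)}=\sqrt{\frac e{\det(I+MR/\lambda^2)}}\le\sqrt{\frac e{1+\operatorname{Tr}(MR)/\lambda^2}},$$
so $\operatorname{Tr}(MR)\le10\lambda^2$. The arithmetic–geometric mean inequality yields $(\det R)^{1/N}\le10\lambda^2a^2/N$. The shape cost is at least $-\frac12(N+\ln\det R)$, and the claim follows because $20e<55$. ∎
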